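# A sharp lower bound for the clipped Newton method in the interior penalty approach to linear double obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's interior penalty method replaces a double obstacle problem in $\mathbb R^n$ by an equation with a parameter $\mu$. It solves this equation by full Newton steps, clipped at a small level $\delta$. We show that the cost of recovering from the clip can be incurred on the order of $n$ times in succession. Take any positive definite M-matrix having a tridiagonal principal submatrix of order $2m$ with nonzero subdiagonal entries. For all sufficiently small $\mu$ and all $\delta\le\mu^3$, we construct a linear problem on which the error stays above a matrix-dependent constant for $m\log_2(\mu/\delta)$ steps. The initial guess is wrong in only one component, and for five-point matrices on a square grid one can take $m=\lfloor n/4\rfloor$. The order is sharp. For linear problems with weighted diagonal dominance, small $\mu$, and a penalty solution unaffected by the clip, $n(2\log_2\delta^{-1}+\log_2\mu^{-1}+C)$ steps give accuracy $\mathcal O(\mu^{1/2})$ in the primal variable. For every dominance ratio in $(1,3/2]$, the iteration can fail to converge on a strongly monotone problem.

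Keywords: Double obstacle problem, interior penalty method, Newton's method, M-matrix, iteration complexity, lower bound.

## 1. Introduction

Discretizations of two-sided constraints in mechanics, stopping games and option pricing lead to the following problem.

**Problem 1.1.** *Given $f:\mathbb R^n\to\mathbb R^n$ and vectors $b<c$, find $x,y\in\mathbb R^n$ such that*
$$f(x)+y\le0,\quad x\le c,\quad (x-c)^\top(f(x)+y)=0,$$
$$b\le x,\quad y\le0,\quad y^\top(b-x)=0.$$

Wang [10] approximates it by the penalty equation
$$f(x)+y+\mu./(c-x)=0,\qquad b-x-\mu./y=0,\qquad x<c,\quad y<0,\tag{1}$$
where $./$ is componentwise division. Suppose that $f$ is continuously differentiable and strongly monotone with constant $\alpha$. By [10, Theorem 2.3 and (28)], equation (1) has a unique solution $z_\mu=(x_\mu,y_\mu)$, and
$$\alpha\|x_\mu-x^*\|_2^2\le2n\mu,\tag{2}$$
where $x^*$ solves Problem 1.1. To compute $z_\mu$, Wang uses Newton's method without a line search or merit function, and clips each iterate so that $x\le c-\delta e$ and $y\le-\delta e$. Here $e=(1,\dots,1)^\top$. The level $\delta$ is only required to be small, and equals $10^{-14}$ in the experiments. An M-matrix structure is shown to survive in the linear systems, but the number of systems to be solved is not estimated.

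More is known about related iterations. Newton's method converges monotonically for convex systems with M-matrix Jacobians [7, Section 13.3], but the two barriers in (1) have opposite curvature. Active set methods converge globally under M-matrix or dominance conditions [4, 5]. Policy iteration needs $\mathcal O(n)$ steps for one obstacle and has a nested version for two [2]. Path-following methods halve $\mu$ in $\mathcal O(\sqrt n)$ steps on monotone linear problems [6], and in $\mathcal O(n^{1/3})$ steps for one obstacle and a symmetric M-matrix [9]. The closest negative results are the layer-by-layer release of active sets proved by Papadopoulos and Hintermüller [8], and the cycles of the Newton-min method found by Ben Gharbia and Gilbert [1]. Both concern nonsmooth methods, which have no clipping level. We know of no earlier iteration bound for the method of [10].

A clipped variable recovers by doubling, which takes about $\log_2(\mu/\delta)$ steps. One might expect all variables to recover at the same time. Our main result, Theorem 3.1, shows that with two obstacles each recovery can cause the next variable to be clipped. For small $\mu$ and $\delta\le\mu^3$, this gives linear problems needing $\Omega(n\log\delta^{-1})$ steps, even with the five-point matrices used in [10]. We also prove upper bounds for linear diagonally dominant problems. They show that the construction has the worst possible order, both in the dimension and in the dominance constant. All results are for exact arithmetic.

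Section 2 puts the iteration in a convenient form. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 applies them to difference matrices and shows that strong monotonicity cannot replace dominance.

## 2. The clipped Newton method

From now on $f(x)=Ax-q$ with $A=(a_{ij})$ and $a_{ii}>0$. The method of [10], without its stopping test, is as follows.

**Algorithm Newton**

Step 1. Choose $\mu,\delta>0$ and $z^0=(x^0,y^0)$ with $x^0\le c-\delta e$ and $y^0\le-\delta e$. Put $k=0$.

Step 2. Let $(u^{k+1},-p^{k+1})$ be the result of a full Newton step for (1) from $z^k$.

Step 3. Put $x^{k+1}=\min\{u^{k+1},c-\delta e\}$ and $y^{k+1}=\min\{-p^{k+1},-\delta e\}$. Increase $k$ and return to Step 2.

In [10] the problem is translated so that $c=0$, and any negative $z^0$ is allowed. Our restriction on $z^0$ then holds after one step.

Write $\lambda^k=-y^k$, $s^k=c-x^k$, $g^k=u^k-b$ and $h^k=c-u^k$. The tangent to $g\mapsto\mu/g$ at the point where its value is $t$ is
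$$\ell(t,g)=2t-t^2g/\mu .$$
With componentwise operations, Steps 2 and 3 read
$$Au^{k+1}-q=p^{k+1}-r^{k+1},\tag{3}$$
$$p^{k+1}=\ell(\lambda^k,g^{k+1}),\qquad r^{k+1}=\ell(\mu/s^k,h^{k+1}),\tag{4}$$
$$\lambda^{k+1}=\max\{p^{k+1},\delta\},\qquad s^{k+1}=\max\{h^{k+1},\delta\}.\tag{5}$$
We call $p$ and $r$ the lower and upper *forces*. Since $\theta(2-\theta)\le1$ for all real $\theta$,
$$p_i^kg_i^k\le\mu,\qquad r_i^kh_i^k\le\mu\qquad(k\ge1).\tag{6}$$
The corresponding vectors $g_\mu,h_\mu,p_\mu,r_\mu$ at $z_\mu$ are positive and satisfy (6) with equality.

The next lemma says that each update is an improvement in the sense of policy iteration (cf. [2]), even when the clip acts.

**Lemma 2.1.** *For $k\ge1$, we have $\ell(\lambda^k,g^k)\ge p^k$ and $\ell(\mu/s^k,h^k)\ge r^k$.*

*Proof.* Consider one component. The value $t=\mu/s^k$ maximizes $\ell(t,h^k)$ over $0<t\le\mu/\delta$, which gives the second inequality. If $\lambda^kg^k\le\mu$, then $\ell(\lambda^k,g^k)\ge\lambda^k\ge p^k$. Otherwise (5) and (6) imply $0<\mu/g^k<\lambda^k=\delta\le\lambda^{k-1}$. The first inequality then follows because $\ell(\cdot,g^k)$ decreases on $[\mu/g^k,\infty)$. □

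Suppose for a moment that $A$ is an M-matrix and that the lower obstacle is absent, so that $p=0$. Lemma 2.1 gives $(A+D)(u^{k+1}-u^k)\le0$ for a nonnegative diagonal matrix $D$. Hence $s^k$ is nondecreasing for $k\ge1$, and a variable that has left the clip never returns to it. The second obstacle destroys this property.

## 3. A lower bound

Positive definite matrices need not be symmetric in what follows.

**Theorem 3.1.** *Let $A$ be a positive definite M-matrix. Suppose that, after a reordering of the unknowns, its leading $2m\times2m$ block is tridiagonal with $a_{i+1,i}<0$ for $1\le i<2m$. There exist $\epsilon,\mu_0>0$, obstacles $b<c$ and a vector $\hat q$, depending only on $A$, with the following property.*

*For every $\mu\le\mu_0$ and $\delta\le\mu^3$ there is an $R\in[1,2)$ such that, for $q=R\hat q$, Algorithm Newton started from $z_\mu$ with $y_1$ replaced by $-\delta$ satisfies*
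$$\|z^k-z_\mu\|_\infty\ge\epsilon\quad(0\le k\le N),\qquad \|x^N-x_\mu\|_\infty\ge\epsilon,$$
*for some $N\ge m\log_2(\mu/\delta)$.*

*Proof.* Call $2,4,\dots,2m$ the upper nodes and all other indices the lower nodes. We arrange that, while $\lambda_i$ recovers at an odd node $i$, node $i+1$ leaves its obstacle. Node $i$ then returns to its own obstacle in a single step. This makes node $i+1$ overshoot, and $\lambda_{i+2}$ is clipped.

*Step 1: the data.* For a positive vector $\sigma$ and odd $i<2m$, define
$$\tilde a_i=a_{i+1,i+1}-\frac{a_{i+1,i}a_{i,i+1}}{a_{ii}},\qquad
\rho_i=\frac{|a_{i+1,i}|\sigma_i/a_{ii}-\sigma_{i+1}}{\tilde a_i},\qquad
\omega_i=\frac{\sigma_i+|a_{i,i+1}|\rho_i}{a_{ii}}.$$
Here $\tilde a_i>0$, since the principal minors of $A$ are positive. We choose $\sigma$ so that

1. $\sigma_{i+1}<|a_{i+1,i}|\sigma_i/a_{ii}$ for $1\le i<2m$;
2. $|a_{i-1,i}|\omega_i<\sigma_{i-1}$ for odd $i$ with $3\le i<2m$;
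3. $2^{l_i}\omega_i\in[0.9,1]$ for some integer $l_i\ge0$, for each odd $i<2m$;
4. $\sigma_j>\sum_{i\le2m}|a_{ji}|\sigma_i/a_{ii}$ for $j>2m$.

To obtain such a vector, treat the odd $i$ in increasing order and put $\sigma_{i+1}=|a_{i+1,i}|\sigma_i/(2a_{ii})$. Then $\omega_i$ is a positive multiple of $\sigma_i$, and we choose $\sigma_i$ to make it a sufficiently small power of two. Finally, choose the remaining $\sigma_j$ large. Condition 1 implies $\rho_i>0$.

Let $B=2\|A^{-1}\sigma\|_\infty+2$. At lower nodes put $[b_j,c_j]=[0,B]$ and $\hat q_j=-\sigma_j$. At upper nodes put $[b_j,c_j]=[-B,0]$ and $\hat q_j=\sigma_j$. Then $x^*=0$. Fix a positive $\epsilon$ smaller than all $\sigma_i$ and $\omega_i$ with odd $i<2m$.

Define the integer $K$ and the number $R\in[1,2)$ by
$$2^KR\,\delta/\mu=\tfrac38\ln\mu^{-1}.$$
For small $\mu$ we have $K\ge\log_2(\mu/\delta)\ge2\log_2\mu^{-1}$. For the rest of the proof, absorb $R$ into $\sigma,\rho_i,\omega_i$, and put $K_i=K+l_i$. Conditions 1, 2 and 4 are unchanged, and condition 3 gives
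$$0.3375\ln\mu^{-1}\le2^{K_i}\omega_i\delta/\mu\le0.375\ln\mu^{-1}.\tag{7}$$
All $\mathcal O$ and $o$ terms refer to $\mu\to0$ and are uniform in $R$, $\delta$ and the step number.

*Step 2: one Newton step.* At each node, call the obstacle at $0$ near and the other one far. Let $t_j=\lambda_j$ at lower nodes and $t_j=\mu/s_j$ at upper nodes. Assume that the current iterate satisfies
$$s_j\ge1\ \text{ at lower nodes},\qquad\lambda_j\le\mu\ \text{ at upper nodes}.\tag{8}$$
The far forces in the next step are then $\mathcal O(\mu)(1+|u_j|)$, and (3) becomes
$$(a_{jj}+t_j^2/\mu)u_j=\sum_{l\ne j}|a_{jl}|u_l\pm(\sigma_j-2t_j)+\mathcal O(\mu)(1+|u_j|),\tag{9}$$
with the plus sign at upper nodes. Since $2t/(a+t^2/\mu)\le\sqrt{\mu/a}$ and $A^{-1}\ge0$, it follows that $|u|\le A^{-1}\sigma+o(1)\le(B-1)e$. By (5) and (6), property (8) is therefore preserved.

Call a node *pinned* if $t_j\ge\mu^{2/5}$. Call an upper node *ready* if $\theta_j:=\sigma_js_j/\mu\in[1/2,3/2]$. For small $\mu$ we have three rules.

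- At a pinned node the step gives $u_j=o(1)$, by (9).
- The new near force is $\sigma_j+(Au)_j+o(1)$ at a lower node and $\sigma_j-(Au)_j+o(1)$ at an upper node. If it exceeds a fixed positive constant, the node is pinned after the step, by (5) and (6).
- A ready node whose new near force is $\sigma_j+o(1)$ remains ready, since (4) replaces $\theta_j$ by $\theta_j(2-\theta_j)+o(1)$.

For odd $i<2m$, say that an iterate is in *state $i$* if (8) holds, $\lambda_i=\delta$, all other nodes are pinned, and all upper nodes beyond $i$ are ready. By (2), $x_\mu=o(1)$. Thus the far forces at $z_\mu$ are $\mu/(B+o(1))$ and the near forces are $\sigma_j+o(1)$. It follows that $z_\mu$ is unaffected by the clip and that $z^0$ is in state $1$.

*Step 3: the wait.* Start in state $i$, and let $\Lambda_j$ be the value of $\lambda_i$ after $j$ further steps. We claim that, for $0\le j\le K_i$,

- $\Lambda_j\le\mu^{3/5}$;
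- all nodes other than $i$ and $i+1$ are pinned;
- the upper nodes beyond $i+1$ are ready.

This holds for $j=0$. In a step from any iterate with these properties, $p_i=o(1)$ and $u_l=o(1)$ for $l\ne i,i+1$. Write $h=-u_{i+1}$, and let $s$ be the current value of $s_{i+1}$. Rows $i$ and $i+1$ of (9) give
$$u_i=-\frac{\sigma_i+|a_{i,i+1}|h}{a_{ii}}+o(1),\qquad
h=\frac{\tilde a_i(\rho_i+o(1))+(\mu/s^2)\,2s}{\tilde a_i+\mu/s^2}.\tag{10}$$
Hence
$$\min\{2s,\rho_i/2\}\le h\le\rho_i+o(1),\qquad0<-u_i\le\omega^+,\tag{11}$$
where $\omega^+=\omega_i+o(1)$ does not depend on the step.

Since $u_i,u_{i+1}<0$, every lower node $l\ne i$ has near force at least $\sigma_l-o(1)$. By condition 2, the near force at node $i-1$, if there is one, exceeds a positive constant. At every upper node $l\ne i\pm1$ the near force is $\sigma_l+o(1)$. So the second and third properties hold after the step.

Next, (4) gives $\Lambda_{j+1}=2\Lambda_j+\Lambda_j^2|u_i|/\mu$. Thus $1+\omega^+\Lambda_{j+1}/\mu\le(1+\omega^+\Lambda_j/\mu)^2$. By (7), for $j\le K_i$,
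$$1+\omega^+\Lambda_j/\mu\le\exp(2^j\omega^+\delta/\mu)\le\mu^{-3/8-o(1)}.$$
Therefore $\Lambda_j\le\mu^{5/8-o(1)}\le\mu^{3/5}$, which closes the induction. In particular, (10) and (11) hold in steps $1,\dots,K_i+1$, and $\Lambda_{K_i+1}=\mathcal O(\mu^{1/5})$.

Initially $s\ge\mu/(2\sigma_{i+1})$. By (11), there is an integer $J=\log_2\mu^{-1}+\mathcal O(1)<K_i$ such that $s\ge\rho_i/2$ from step $J$ on. In the later steps, (10) gives
$$h=\rho_i+o(1),\qquad u_i=-\omega_i+o(1).\tag{12}$$
In these steps $|u_i|\ge\omega^-$ for some $\omega^-=\omega_i-o(1)$. Moreover, $\Lambda_J\ge2^J\delta$ and $2^J\delta/\mu=\mathcal O(\mu)$. The same recurrence and (7) now yield
$$1+\omega^-\Lambda_{K_i+1}/\mu\ge\bigl(1+2^J\omega^-\delta/\mu\bigr)^{2^{K_i+1-J}}\ge\mu^{-0.675+o(1)}.$$
Hence $\Lambda_{K_i+1}\ge\mu^{2/5}$, and node $i$ is pinned.

*Step 4: the overshoot.* Before step $K_i+2$, every node except $i+1$ is pinned and $t_{i+1}=\mathcal O(\mu)$. By (9), this step gives
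$$u_{i+1}=\sigma_{i+1}/a_{i+1,i+1}+o(1)>0,$$
and all other components are $o(1)$. So $s_{i+1}$ is clipped to $\delta$, and node $i+1$ becomes pinned. By condition 1, the near force at node $i$ is at least $\sigma_i\tilde a_i/a_{i+1,i+1}-o(1)$. By condition 4, the nodes beyond $2m$ also remain pinned. If $i+2<2m$, condition 1 gives
$$p_{i+2}=\sigma_{i+2}-|a_{i+2,i+1}|\sigma_{i+1}/a_{i+1,i+1}+o(1)<0,$$
so $\lambda_{i+2}=\delta$. All remaining near forces are $\sigma_l+o(1)$. The new iterate is therefore in state $i+2$.

Finally, let $N=\sum_i(K_i+2)-1\ge mK$, where the sum is over odd $i<2m$. For each $k\le N$, some such $i$ has $y_i^k=o(1)$, whereas $y_{\mu,i}=-\sigma_i+o(1)$. By (12), $x^N_{2m-1}=-\omega_{2m-1}+o(1)$. Both assertions follow. □

No stopping rule can help here, since every iterate up to $N$ is inaccurate. The test in [10] monitors the step length and the complementarity residual. Both are $o(1)$ in steps $J+2,\dots,K_1$ of the first wait. Thus, for a fixed tolerance and small $\mu$, that test accepts a point whose error is at least $\epsilon$.

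## 4. Convergence

We now bound the number of steps from above, under two assumptions.

**B1.** There are $w>0$ and $\gamma\in[0,1)$ such that $\sum_{i\ne j}w_i|a_{ij}|\le\gamma w_ja_{jj}$ for every $j$.

**B2.** We have $\mu\le1$ and $4\mu\le a_{ii}(c_i-b_i)^2$ for all $i$. Equation (1) has a solution with $x_\mu\le c-\delta e$ and $y_\mu\le-\delta e$.

We call $\gamma$ the dominance ratio and put
$$\kappa=(1-\gamma)^{-1},\qquad\|v\|=\sum_iw_ia_{ii}|v_i|.$$
Every nonsingular M-matrix satisfies B1 with $w=A^{-\top}e$. Under B1 the Newton systems are nonsingular, and
$$\sum_iw_i\Bigl(a_{ii}|v_i|-\sum_{j\ne i}|a_{ij}||v_j|\Bigr)\ge\|v\|/\kappa .\tag{13}$$
The last part of B2 is necessary for convergence to $z_\mu$. The problems in Theorem 3.1 satisfy both assumptions when $\mu$ is small.

Sums of components serve as merit functions for active set methods in [4, 5]. In the same spirit, we measure progress by
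$$G^k=w^\top(p_\mu+r_\mu-p^k-r^k).$$

**Lemma 4.1.** *Assume B1 and B2, and let $k\ge1$. Let $(\Delta u,\Delta p,\Delta r)$ be obtained by subtracting $(u^k,p^k,r^k)$ from either $(u^{k+1},p^{k+1},r^{k+1})$ or $(x_\mu,p_\mu,r_\mu)$. Put $d_i=\Delta r_i$ if $\Delta u_i\ge0$, and $d_i=\Delta p_i$ otherwise. Then $d\ge0$ and*
$$w^\top(\Delta p+\Delta r)\ge\|\Delta u\|/\kappa+2w^\top d,\tag{14}$$
$$\|\Delta u\|+w^\top(|\Delta p|+|\Delta r|)\le3\kappa\,w^\top(\Delta p+\Delta r).\tag{15}$$
*In particular, $G^k$ is nonnegative and nonincreasing.*

*Proof.* For consecutive iterates, $d\ge0$ follows from Lemma 2.1, since $\ell(t,g)$ decreases in $g$. For the solution, $x_{\mu,i}\ge u_i^k$ and (6) give $r_i^k\le\mu/h_i^k\le r_{\mu,i}$. The opposite case is symmetric.

By (3), $\Delta p_i+\Delta r_i=2d_i\pm(A\Delta u)_i$, with the plus sign when $\Delta u_i\ge0$. So (13) gives (14). Also $|\Delta p_i|+|\Delta r_i|\le2d_i+|(A\Delta u)_i|$ and $w^\top|A\Delta u|\le2\|\Delta u\|$, which give (15). □

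To study one node $i$, put $a=a_{ii}$, multiply $u,b,c,g,h,s$ by $\sqrt{a/\mu}$, and divide $p,r,\lambda$ by $\sqrt{a\mu}$. In these *normalized units*, (4)–(6) hold with $\mu=1$. The clipping levels become $\delta_1=\delta/\sqrt{a\mu}$ for $\lambda$ and $\delta_2=\delta\sqrt{a/\mu}$ for $s$. Both pairs $(U,V)=(p,g)$ and $(U,V)=(h,r)$ obey a recurrence of the form
$$U_{j+1}=\bar U_j(2-\bar U_jV_{j+1}),\qquad\bar U_j=\max\{U_j,\delta_0\}.\tag{16}$$

**Lemma 4.2.** *Let (16) hold for $0\le j<T$, where $(3/2)^{T-1}\delta_0\ge1$, and put*
$$\nu=\sum_{j<T}\bigl(|U_{j+1}-U_j|+|V_{j+1}-V_j|\bigr).$$
*For any $U_*\ge\delta_0$, the $l_1$-distance from $(U_0,V_0)$ to the half-plane $H=\{U+U_*^2V\ge2U_*\}$ is at most $3\nu$.*

*Proof.* Every $(U_j,V_j)$ is within $\nu$ of $(U_0,V_0)$, and $H$ contains the positive branch of $UV=1$. If $U_j,U_{j+1}\le\delta_0$ for some $j$, then $V_{j+1}\ge1/\delta_0$ and
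$$U_{j+1}+U_*^2V_{j+1}-2U_*=(U_*-\delta_0)\bigl((U_*+\delta_0)V_{j+1}-2\bigr)\ge0,$$
so we are done. Otherwise, with $\theta_j=\bar U_jV_{j+1}$, we have $\bar U_j|1-\theta_j|=|U_{j+1}-\bar U_j|\le\nu$ for every $j<T$.

*Case 1.* Some $\theta_j\ge1/2$. Then $V_{j+1}>0$ and $|1/V_{j+1}-U_{j+1}|=\bar U_j(1-\theta_j)^2/\theta_j\le\nu$.

*Case 2.* All $\theta_j<1/2$. Then $\bar U_{j+1}\ge\frac32\bar U_j$, so $\bar U:=\bar U_{T-1}\ge1$. Hence $|V_T-1/\bar U|=|1-\theta_{T-1}|/\bar U\le\nu$, and $(U_T,V_T)$ is within $2\nu$ of $(\bar U,1/\bar U)$. □

This gives a bound on the contraction that does not involve the dimension.

**Theorem 4.3.** *Assume B1 and B2. Let $\bar a=\max_i\max\{a_{ii},a_{ii}^{-1}\}$ and $T=1+\lceil\log_{3/2}(1+\sqrt{\bar a\mu}/\delta)\rceil$. For every initial guess,*
$$G^{k+T}\le\Bigl(1-\frac1{72\kappa}\Bigr)G^k\qquad(k\ge1),$$
*and $z^k\to z_\mu$. In particular, $\lceil50\kappa\rceil T$ steps halve $G^k$.*

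*Proof.* Let $\nu_i$ be the sum of $a_{ii}|\Delta u_i|+|\Delta p_i|+|\Delta r_i|$ over the $T$ steps from $k$ to $k+T$, and put $\eta_i=3\nu_i$. By (15),
$$w^\top\eta\le9\kappa(G^k-G^{k+T}).\tag{17}$$
Write $\xi=x_\mu-u^k$, $P=p_\mu-p^k$ and $Q=r_\mu-r^k$, so that $P-Q=A\xi$. Apply Lemma 4.2 to both pairs at node $i$, with $U_*$ the value at $z_\mu$. This is allowed by B2. In the original units we obtain
$$P_i\le\eta_i+\frac{\mu}{g_{\mu,i}^2}\Bigl(\frac{\eta_i}{a_{ii}}-\xi_i\Bigr),\qquad
Q_i\le\eta_i+\frac{\mu}{h_{\mu,i}^2}\Bigl(\frac{\eta_i}{a_{ii}}+\xi_i\Bigr).$$
If $a_{ii}\xi_i\ge\eta_i$, then $P_i\le\eta_i$. If $a_{ii}\xi_i\le-\eta_i$, then $Q_i\le\eta_i$. In the remaining case $\min\{P_i,Q_i\}\le3\eta_i$, because B2 implies that one of $\mu/g_{\mu,i}^2$ and $\mu/h_{\mu,i}^2$ is at most $a_{ii}$.

Since $P_i+Q_i=2P_i-(A\xi)_i=2Q_i+(A\xi)_i$, all three cases give
$$P_i+Q_i\le8\eta_i-a_{ii}|\xi_i|+\sum_{j\ne i}|a_{ij}||\xi_j|.$$
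By (13), $G^k\le8w^\top\eta$. Together with (17), this proves the contraction. Then (15) gives $u^k\to x_\mu$ and $p^k\to p_\mu$, and B2 gives $z^k\to z_\mu$. □

We next bound the number of steps in terms of $n$. Like the convergence theory of chaotic relaxation [3], the argument allows the nodes to respond with different delays. In normalized units, row $i$ of (3) is
$$u^j=v^j+p^j-r^j,$$
where $v^j$ is the original quantity $q_i-\sum_{l\ne i}a_{il}u_l^j$ divided by $\sqrt{a\mu}$. We drop the index $i$ and denote limits by $j=\infty$. Let $\underline v_k$ and $\overline v_k$ be the minimum and maximum of $v^j$ over $k\le j\le\infty$. Put $\operatorname{osc}_kv=\overline v_k-\underline v_k$, and define $\operatorname{osc}_ku$ likewise. By B2, $L:=c-b\ge2$, $p^\infty\ge\delta_1$ and $h^\infty\ge\delta_2$.

**Lemma 4.4.** *Under B1 and B2, the inequality $\operatorname{osc}_ku\le\operatorname{osc}_kv+3$ holds for all $k\ge2$, with at most*
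$$4+\log_2(L/\delta_2)+\log_2L+\log_2(p^\infty/\delta_1)+\log_2(1+r^\infty)\tag{18}$$
*exceptions.*

*Proof.* We first count the indices $k$ that violate
$$u^j\le\max\{\overline v_k,b\}+1\quad\text{for all }j\ge k.\tag{19}$$
For such a $k$, let $j\ge k$ maximize $u^j$. By (6), $p^j<1$, and so $r^j<0$. Thus $j<\infty$ and $h^j>2s^{j-1}$. This gives $u^{j-1}>u^j$ and forces $j=k$. Consequently $s^l>2s^{k-1}$ for all $l\ge k$. Since $s^l\ge\delta_2$ and $s^\infty<L$, there are at most $\log_2(L/\delta_2)$ such indices.

Next, suppose that $k$ violates
$$u^j\ge\min\{\underline v_k,c\}-1\quad\text{for all }j\ge k.\tag{20}$$
At a minimizer $j$ we have $r^j<1$ and $p^j<0$, so $\lambda^{j-1}g^j>2$. Since $g^j\le g^\infty\le1/\delta_1$, we get $\lambda^{j-1}>\delta_1$ and hence $\lambda^{j-1}=p^{j-1}$. By (6), $g^{j-1}<g^j/2$. Thus $j=k$, and $g^l\ge g^k>\max\{0,2g^{k-1}\}$ for all $l\ge k$.

It also follows that $\underline v_k>b+1$. This implies $p^l\le1$ for $l\ge k$: either $g^l\ge1$, or else $u^l<v^l$ and $r^l<1$. At each later violation of (20), therefore, the gap $g$ exceeds $2$ and is more than twice its value at the preceding violation. These gaps are less than $L$, so there are at most $1+\log_2L$ violations.

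Now consider indices satisfying (19) and (20). If $\overline v_k\ge b$ and $\underline v_k\le c$, the assertion is immediate. Two cases remain.

*Case 1: $\overline v_k<b$.* Let $k_0$ be the first index in this case, and discard it. For $j\ge k_0$, (19) gives $g^j\le1$, so $s^j\ge L/2$ and $r^j\le1$.

Let $j>k_0$. If $g^j>0$, then $h^j<2s^{j-1}$, so $r^j\ge0$ and $p^j\ge b-v^j$. If $g^j\le0$, then $p^j\ge2\lambda^{j-1}$. Hence
$$p^j\ge\min\{2\lambda^{j-1},\,b-\overline v_j\}.$$
Let $k>k_0$. If $p^k\ge b-\overline v_k$, the same lower bound holds for all later $p^j$. Then $b-\operatorname{osc}_kv-1\le u^j\le b+1$ for $j\ge k$, as required. Otherwise $p^j\ge p^k\ge2\lambda^{k-1}$ for all $j\ge k$. This happens for at most $\log_2(p^\infty/\delta_1)$ indices.

*Case 2: $\underline v_k>c$.* Let $k_0$ be the first index in this case, and discard $k_0$ and $k_0+1$. Put $\beta_j=\underline v_j-c$, which is nondecreasing. For $j\ge k_0$, (20) gives $g^j\ge L-1\ge L/2$. By (6) and $\delta_1\le p^\infty$, we have $p^j\le\lambda^j\le2/L\le1$.

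If $j>k_0$ and $h^j>0$, it follows that $p^j\ge0$, so $r^j\ge\beta_j$ and $h^j\le1/\beta_j$. Passing to the limit gives $r^\infty\ge\beta_j$ and $\delta_2\le1/\beta_j$. Thus $s^j\le1/\beta_j$ for every $j>k_0$. If $j>k_0+1$ and $h^j\le0$, then $r^j\ge2/s^{j-1}\ge2\beta_{j-1}$. Hence
$$r^j\ge\min\{\beta_k,2\beta_{k-1}\}\qquad(j\ge k>k_0+1).$$
If $\beta_k\le2\beta_{k-1}+1$, this gives $c-1\le u^j\le c+\operatorname{osc}_kv+2$ for $j\ge k$, as required. Otherwise $1+\beta_k>2(1+\beta_{k-1})$, which happens at most $\log_2(1+r^\infty)$ times.

Adding the exceptions gives (18). □

**Theorem 4.5.** *Assume B1 and B2. There is a constant $C$, depending only on $A,q,b,c$, such that for every initial guess,*
$$\|x^k-x_\mu\|\le3\kappa\sqrt\mu\sum_iw_i\sqrt{a_{ii}}\qquad\text{whenever}\quad k\ge n\bigl(2\log_2\delta^{-1}+\log_2\mu^{-1}+C\bigr).$$

*Proof.* The forces at $z_\mu$ are bounded independently of $\mu$. Indeed, $p_\mu-r_\mu=f(x_\mu)$ with $b<x_\mu<c$, and $\min\{p_{\mu,i},r_{\mu,i}\}\le2\mu/(c_i-b_i)$. In the original units, (18) is therefore at most
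$$E=2\log_2\delta^{-1}+\log_2\mu^{-1}+C',$$
with $C'$ depending only on the data. Some $k_*\in[2,nE+2]$ is exceptional for no node. With $O_i=\operatorname{osc}_{k_*}u_i$ in the original units, Lemma 4.4 gives
$$a_{ii}O_i\le\sum_{j\ne i}|a_{ij}|O_j+3\sqrt{a_{ii}\mu}\qquad\text{for all }i.$$
For $k\ge k_*$ we have $|x_i^k-x_{\mu,i}|\le|u_i^k-x_{\mu,i}|\le O_i$. Now apply (13). □

The constant $C$ grows only logarithmically with $\bar a$, the widths $c_i-b_i$, and a bound for $f$ on the box. Thus $\kappa$ enters the accuracy in Theorem 4.5, but not the number of steps.

## 5. Examples

**Example 1 (five-point matrices).** Let $A$ be the five-point Laplacian on a square grid with $n$ interior nodes, or the upwind convection–diffusion matrix of Test 2 in [10]. Both are positive definite M-matrices whose entries between neighbouring nodes are negative.

Take all odd-numbered grid rows, and join consecutive ones by a single node at alternating ends. The result is a path with at least $n/2$ nodes, in which only consecutive nodes are neighbours. Theorem 3.1 therefore applies with $m=\lfloor n/4\rfloor$.

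Fix a sufficiently small $\mu$. For the problems so obtained, the worst-case number of steps after which the $\mathcal O(\mu^{1/2})$ bound of Theorem 4.5 holds lies between
$$\lfloor n/4\rfloor\log_2\delta^{-1}-\mathcal O(1)\qquad\text{and}\qquad2n\log_2\delta^{-1}+\mathcal O(1)$$
as $\delta\to0$. For the three-point analogues, $\lfloor n/4\rfloor$ becomes $\lfloor n/2\rfloor$.

In this example condition 1 forces $\sigma$ to decay geometrically along the path, so our $\epsilon$ and $\mu_0$ are exponentially small in $n$. The next example has an error level independent of $n$.

**Example 2 (upwind convection).** Let $n=2m$, $\kappa=20n$, $\gamma=1-1/\kappa$ and
$$(Ax)_i=\kappa(x_i-\gamma x_{i-1})=(\kappa-1)(x_i-x_{i-1})+x_i,\qquad x_0=0.$$
This is an upwind discretization of $u'+u$. It is strongly monotone with $\alpha=1$ for every $n$, as [10] requires, and it satisfies B1 with $w=e$.

In the proof of Theorem 3.1 we may take $\sigma_i=\kappa\gamma^{2i}$. Conditions 1 and 2 are immediate, and $\omega_i=\gamma^{2i}\in[0.9,1]$. So the theorem holds with $\epsilon=0.8$ and $N\ge\frac n2\log_2(\mu/\delta)$.

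This example also shows that Theorem 4.3 is sharp. After the first step, only $p_1$ and $r_2$ differ from their limits by more than $o(1)$, and
$$G^1=(1+\gamma)R\sigma_1+o(1)\le2\kappa R+o(1).$$
At step $N$, (12) gives $u_n^N<x_{\mu,n}$, and $r_n^N=o(1)$. By (14),
$$G^N\ge2R\sigma_n-o(1)\ge1.8\kappa R-o(1).$$
For small $\mu$ and $\delta\le\mu^3$, therefore, $G^k$ has not been halved by step $\frac\kappa{40}\log_2(\mu/\delta)$. Theorem 4.3 halves it in $\mathcal O(\kappa\log\delta^{-1})$ steps.

**Example 3 (beyond dominance).** We use the cyclic matrix with which Ben Gharbia and Gilbert [1] made the Newton-min method cycle. Let $n=3$ and $1<\gamma\le3/2$, and put
$$f_i(x)=x_i+\gamma x_{i-1}+1,\qquad b=-6e,\quad c=0,$$
with indices modulo $3$. Then $f$ is strongly monotone with $\alpha=1/4$, its dominance ratio is $\gamma$, and $x^*=-e/(1+\gamma)$.

**Theorem 5.1.** *For this problem, all sufficiently small $\mu$ and all $\delta\le\mu/6$, there is a nonempty open set of initial guesses for which $\|x^k-x_\mu\|_\infty\ge1/3$ for every $k$.*

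*Proof.* Put $\beta=\gamma-1$; the constants below may depend on $\beta$. With $\tau_i=s_i^2/(s_i^2+\mu)$, one step gives
$$h_i=\tau_i\pi_i+2(1-\tau_i)s_i,\qquad\pi_i:=1-\gamma h_{i-1}-p_i=h_i-r_i.$$
Define $M$ by $(Mh)_i=\gamma\tau_ih_{i-1}$. Then $(I+M)^{-1}=(I-M+M^2)/(1+\gamma^3\tau_1\tau_2\tau_3)$ has maximum norm at most $4.75$. Also $2(1-\tau_i)s_i\le\sqrt\mu$.

If $\lambda\le\mu e$, then $p_i$ is affine in $h_i$ with coefficients $\mathcal O(\mu)$. So the step is well defined and $\|h\|_\infty\le5$. Hence $p=\mathcal O(\mu)$, and $\lambda\le\mu e$ is preserved by (6). By (6) again, $\pi_i\le-\beta/2$ implies $h_i\le2\mu/\beta$.

Let $\mathcal S_i$ be the set of admissible iterates with $\lambda\le\mu e$, $s_i\le2\mu/\beta$ and $s_{i-1}\ge1/2$. It has nonempty interior. A step from $\mathcal S_1$ gives $h_1=\mathcal O(\mu)$ and $h_3=1-\gamma h_2+\mathcal O(\mu)$.

*Case 1: $h_2\le\beta/10$.* Then $h_3\ge1/2$ and $\pi_1=-\beta+\gamma^2h_2+\mathcal O(\mu)\le-\beta/2$. The new iterate is in $\mathcal S_1$.

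*Case 2: $h_2>\beta/10$.* The new iterate has $s_1=\mathcal O(\mu)$ and $s_2>\beta/10$. The following step gives $h_1=\mathcal O(\mu)$, $h_2=1+\mathcal O(\mu)$ and $\pi_3=-\beta+\mathcal O(\mu)$. It ends in $\mathcal S_3$.

By cyclic symmetry, every iterate starting from $\mathcal S_1$ has a component $x_i=\mathcal O(\mu)$. On the other hand, (2) gives $|x_{\mu,i}|\ge2/5-o(1)$ for all $i$. □

## 6. Conclusions

The clipping level in the Newton method of [10] multiplies the worst-case number of steps. On linear problems satisfying B1 and B2, with $\mu$ small and $\delta\to0$, reaching the $\mathcal O(\mu^{1/2})$ accuracy of the penalty method takes $\Theta(n\log\delta^{-1})$ steps in the worst case. Halving $G^k$ takes $\Theta(\kappa\log\delta^{-1})$ steps in the worst case. Both orders are attained by M-matrices, from an initial guess with one wrong component. The restriction $\gamma<1$ cannot be relaxed to any bound greater than one, even for strongly monotone problems. We have not decided whether the five-point Laplacian admits the same lower bound at an error level independent of $n$.
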